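# Stabilizability of the Oseen Extended Linearization and Global Stabilization of Navier–Stokes Flows by Riccati Based Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Riccati feedback for an extended linearization $\dot\xi=A(\xi)\xi+Bu$ presupposes that the frozen pair $(A(v),B)$ is stabilizable at every state $v$. We determine what this hypothesis means for the Navier–Stokes equations in Oseen form on a bounded domain in two or three dimensions, with finitely many distributed actuators of which no nontrivial combination is curl-free. Let $\lambda_B$ be the largest instantaneous growth rate of a perturbation orthogonal to the actuators. We prove that the supremum, over all smooth states, of the real parts of the uncontrollable eigenvalues is exactly $\lambda_B$.

Thus, if $\lambda_B>0$, the state-dependent Riccati equation has no stabilizing solution at some state, whatever the weights. If $\lambda_B<0$ and the actuators are smooth and compactly supported, Riccati feedback with one state-dependent scalar weight makes every Leray–Hopf solution decay at any prescribed rate below $-\lambda_B$. Suitable constant weights, also combined with small multiplicative updates, do so on any prescribed ball. Without control, a common spectral gap of the frozen operators implies global exponential stability, however fast the coefficient varies.

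## 1 Introduction

We consider the task of steering an incompressible flow with viscosity $\nu>0$, in a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, to a steady state $\bar v\in W^{1,\infty}(\Omega)^d$. The deviation $\xi$ from $\bar v$ satisfies

$$
\dot\xi=\nu\Delta\xi-(\bar v\cdot\nabla)\xi-(\xi\cdot\nabla)\bar v-(\xi\cdot\nabla)\xi-\nabla p+\sum_{i=1}^m u_ib_i,\qquad \operatorname{div}\xi=0,\qquad \xi|_{\partial\Omega}=0 .
$$

Eliminating the pressure and treating the convecting velocity as a coefficient gives the *Oseen extended linearization*

$$
\dot\xi=A(\xi)\xi+Bu,\qquad \xi(0)=x_0,\qquad A(v)=A_0-N(v). \tag{1}
$$

Here $A_0$ is the linearization at $\bar v$, and $N(v)w$ is the divergence-free part of $(v\cdot\nabla)w$. A common feedback for such systems is $u=-R^{-1}B^*P(\xi)\xi$, where $P(v)$ solves the *state-dependent Riccati equation* (SDRE)

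$$
A(v)^*P+PA(v)-PBR^{-1}B^*P+Q=0 . \tag{2}
$$

See [4, 8] for the method, [1, 18] for its use with PDEs, and [13] for flows.

The standard theory assumes that the pairs $(A(v),B)$ are stabilizable and concludes local stability [4, 18]. In general no more can be expected. Stable frozen matrices do not imply global stability [23], and frozen controllability differs from true controllability [12]. The assumption itself can fail along a trajectory, as observed for a pendulum in [11].

Benner and Heiland [6] aimed at stabilization from well developed states. They proposed to update a Riccati feedback so that the frozen closed-loop semigroups keep a common bound $Ke^{-\omega t}$. Under such a bound they proved decay if $KLM\log 2<\omega^2$, where $L$ is the Lipschitz constant of the coefficient and $M$ bounds the speed of the state. For (1), the speed is unbounded on every ball of the energy space.

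This leaves two questions. When can the frozen operators of a flow be stabilized at all states? And does that say anything about large solutions? Both answers depend on the number

$$
\lambda_B=\sup\Big\{-\nu\int_\Omega|\nabla w|^2-\int_\Omega w\cdot(\nabla\bar v)w\;:\;\int_\Omega|w|^2=1,\ B^*w=0\Big\},
$$

where $w$ ranges over divergence-free fields that vanish on $\partial\Omega$. Without actuators, this is the Reynolds–Orr growth rate of energy stability theory [19]. It is well known that conditions of the type $\lambda_B<0$ suffice for global stabilization by linear feedback; cf. [2, 20, 24].

Our main result is a converse. If no nontrivial combination of the actuators is curl-free, then smooth states $v$ produce uncontrollable eigenvalues of $(A(v),B)$ arbitrarily close to $\lambda_B$. Hence the design goal of [6] can be met on the whole state space exactly when $\lambda_B<0$, and then it can be met with $K=1$. For a fixed steady state that is not a rigid motion, this takes on the order of $\nu^{-d/2}$ actuators. By contrast, the number needed for local stabilization is governed by the multiplicities of the unstable eigenvalues of $A_0$ [3, 5]. See [25] for recent quantitative local results.

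If $N(v)$ ranged over all skew-adjoint operators, the converse would be elementary. Convection operators form a very small class, and for a transported scalar they conserve the integral of every function of that scalar. We show that for vector fields the pressure removes such constraints, up to arbitrarily small errors. The proof uses localized plane waves, as in compensated compactness and convex integration [10, 21]. In two dimensions it also uses thin rigid inclusions, in the spirit of [7].

Section 2 states the main theorem and its consequences, and Section 3 contains the proof. In Section 4 we show that, for smooth compactly supported actuators with $\lambda_B<0$, suitably weighted SDRE feedback and its updates stabilize arbitrarily large states. Section 5 counts the actuators in an example, and Section 6 lists what remains open.

## 2 Stability and Stabilizability of the Frozen Coefficients

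Let $\mathcal V$ be the space of smooth divergence-free fields with compact support in $\Omega$. Its closures in $L^2$ and $H^1$ are $H$ and $V$, with norms $|w|$ and $\|w\|=|\nabla w|$. We identify $V\subset H\subset V'$. We write $\nabla w$ for the Jacobian, $\partial_aw=(\nabla w)a$, and $\operatorname{sym}J=\frac12(J+J^{\mathsf T})$. For $v,w,y\in V$ put

$$
\langle N(v)w,y\rangle=\int_\Omega (v\cdot\nabla)w\cdot y .
$$

Then $N(v)^*=-N(v)$ and $\|N(v)\|_{V\to V'}\le C\|v\|_{L^4}$; see [22].

**Assumption 2.1.**

1. The operator $A_0\colon V\to V'$ is bounded, and $\langle A_0w,w\rangle\le-\nu\|w\|^2+\gamma|w|^2$ for some $\gamma$.
2. We have $Bu=\sum_{i=1}^mu_ib_i$ with $b_i\in H$ and $m\ge0$. For $u\neq0$, the distribution $\operatorname{curl}Bu$ is not zero.

The linearized Navier–Stokes operator satisfies the first condition. For linearly independent $b_i$, the second holds if $\Omega$ is simply connected. It also holds if the $b_i$ have compact support, because a curl-free element of $H$ is harmonic. Under Assumption 2.1, each $A(v)$ with $v\in V$ has compact resolvent and generates an analytic semigroup on $H$.

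**Definition 2.2.** As in [6], a generator $A$ is in the class $\mathcal S_{K,\omega}$ if $\|e^{At}\|\le Ke^{-\omega t}$ for $t\ge0$. A number $\lambda$ is an *uncontrollable eigenvalue* of $(A,B)$ if $A^*w=\lambda w$ and $B^*w=0$ for some possibly complex $w\ne0$. We set

$$
\lambda_B=\sup\{\langle A_0w,w\rangle: w\in V,\ |w|=1,\ B^*w=0\}.
$$

By a *solution* of (1) we mean a Leray–Hopf solution. This is a weak solution in $L^\infty_{\rm loc}([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$, weakly continuous in $H$, such that

$$
|\xi(t)|^2\le|\xi(s)|^2+2\int_s^t\big(\langle A_0\xi,\xi\rangle+u\cdot B^*\xi\big) \tag{3}
$$

for $s=0$ and almost every $s>0$, and all $t\ge s$. If the integrand is at most $-\omega|\xi|^2$, then $e^{2\omega t}|\xi(t)|^2$ has a nonpositive distributional derivative, and

$$
|\xi(t)|\le e^{-\omega t}|x_0|\qquad\text{for all }t\ge0. \tag{4}
$$

The following is a version of Finsler's lemma.

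**Lemma 2.3.** *Let Assumption 2.1 hold. For every $\mu>\lambda_B$ there is $k\geq0$ such that*

$$
\langle A_0w,w\rangle-k|B^*w|^2\le\mu|w|^2\qquad\text{for all }w\in V .
$$

*Proof.* Otherwise there are $w_k$ with $|w_k|=1$ that violate the inequality for $k=1,2,\dots$. They are bounded in $V$, and $B^*w_k\to0$. A weak limit point $w$ satisfies $|w|=1$ and $B^*w=0$. The form $\gamma|w|^2-\langle A_0w,w\rangle$ is convex and continuous, hence weakly lower semicontinuous. So $\langle A_0w,w\rangle\ge\mu$, a contradiction. ∎

We can now state the main result.

**Theorem 2.4.** *Let Assumption 2.1 hold.*

1. *For every $v\in V$, all uncontrollable eigenvalues of $(A(v),B)$ have real part at most $\lambda_B$.*
2. *For every $\lambda_0<\lambda_B$, there is $v\in\mathcal V$ such that $(A(v),B)$ has a real uncontrollable eigenvalue greater than $\lambda_0$.*

An uncontrollable eigenvalue belongs to the spectrum of $A(v)-BF$ for every bounded $F\colon H\to\mathbb R^m$. Together with Lemma 2.3, this gives:

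**Corollary 2.5.** *Let Assumption 2.1 hold.*

1. *If $\lambda_B>0$, there is $v\in\mathcal V$ at which (2) has no stabilizing solution for any weights.*
2. *There exist $K,\omega>0$ and gains $F(v)$ with $A(v)-BF(v)\in\mathcal S_{K,\omega}$ for all $v\in\mathcal V$ if and only if $\lambda_B<0$. In that case necessarily $\omega\le-\lambda_B$, and every $\omega<-\lambda_B$ is attained with $K=1$ by a constant gain $kB^*$.*

For a constant gain, or without control, the frozen spectra alone guarantee nonlinear stability.

**Corollary 2.6.** *Let Assumption 2.1 hold, let $F\colon H\to\mathbb R^m$ be bounded, and let $\omega>0$. The following are equivalent.*

1. *For every $v\in\mathcal V$, the spectrum of $A(v)-BF$ lies in $\{\operatorname{Re}\lambda\le-\omega\}$.*
2. *There is $K$ with $A(v)-BF\in\mathcal S_{K,\omega}$ for all $v\in\mathcal V$.*
3. *$\langle(A_0-BF)w,w\rangle\le-\omega|w|^2$ for all $w\in V$.*

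*If they hold, then every solution of (1) with $u=-F\xi$ satisfies (4).*

*Proof.* Since $N(v)$ is skew, the third statement implies the second with $K=1$. It also implies (4). The second implies the first. To pass from the first to the third, apply Theorem 2.4 with $A_0-BF$ in place of $A_0$ and with $m=0$. ∎

## 3 Approximation of Forces by Convection Terms

Since $A(v)^*=A_0^*+N(v)$, a field $w$ is an eigenvector of $A(v)^*$ if $N(v)w=\lambda w-A_0^*w$. We therefore ask which forces $r$ have the form $N(v)w$. A necessary condition is $\langle r,w\rangle=0$. We show that it is sufficient up to small changes of $w$ and $r$. The statement carries parameters, so that the errors can later be removed by a fixed point argument.

We call $y\in V$ *compatible* with $w\in V$ if

$$
\partial_aw\cdot\partial_ny=\partial_nw\cdot\partial_ay\quad\text{a.e. in }\Omega,\qquad\text{for all }a,n\in\mathbb R^d. \tag{5}
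$$

For $\psi\in C_c^\infty(\Omega)$, the field $v=a\,\partial_n\psi-n\,\partial_a\psi$ lies in $\mathcal V$. Integration by parts, first for smooth $w$, gives

$$
\langle N(v)w,y\rangle=\int_\Omega\psi\,(\partial_nw\cdot\partial_ay-\partial_aw\cdot\partial_ny).
$$

Hence $y$ is compatible with $w$ if $\langle N(v)w,y\rangle=0$ for all $v\in\mathcal V$.

**Assumption 3.1.**

1. The set $D\subset\Omega$ is a finite, possibly empty, union of disjoint closed balls. The field $w_0\in\mathcal V$ satisfies $\operatorname{sym}\nabla w_0\not\equiv0$ on $\Omega\setminus D$.
2. The maps $\theta\mapsto\zeta_\theta\in V$ and $\theta\mapsto r_\theta\in V'$ are continuous on a compact metric space $\Theta$. Each $\zeta_\theta$ vanishes outside $D$, and $\langle r_\theta,w_0+\zeta_\theta\rangle=0$.
3. For each $\theta$, no nonzero $y\in V$ that vanishes outside $D$ is compatible with $w_0+\zeta_\theta$.

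**Theorem 3.2.** *Let Assumption 3.1 hold and let $\varepsilon>0$. There are $w\in V$ with $\|w-w_0\|<\varepsilon$ and a continuous map $\theta\mapsto v_\theta$ into a finite-dimensional subspace of $\mathcal V$ such that*

$$
\|N(v_\theta)(w+\zeta_\theta)-r_\theta\|_{V'}<\varepsilon\qquad\text{for all }\theta\in\Theta. \tag{6}
$$

With $D=\emptyset$, this applies to any nonzero $w_0\in\mathcal V$ and any $r\in V'$ with $\langle r,w_0\rangle=0$.

We argue by contradiction. *Until the end of the proof of Theorem 3.2, suppose that it fails for some $\varepsilon$.* Put $\mathcal B=\{w\in V:\|w-w_0\|<\varepsilon\}$.

Fix $w\in\mathcal B$. Inequality (6) is open in $\theta$ and convex in $v_\theta$. If it could be met for each $\theta$ separately, a partition of unity would give a continuous choice. So for some $\theta$, the force $r_\theta$ has distance at least $\varepsilon$ from the linear space $\{N(v)(w+\zeta_\theta):v\in\mathcal V\}$. By the Hahn–Banach theorem, there is $y\in V$ with

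$$
\|y\|\le1,\qquad\langle r_\theta,y\rangle\ge\varepsilon,\qquad\langle N(v)(w+\zeta_\theta),y\rangle=0\quad\text{for all }v\in\mathcal V. \tag{7}
$$

We call such a pair $(\theta,y)$ a *certificate* for $w$. It satisfies (5) on $\Omega\setminus D$.

Certificates pass to limits. Let $w_j\rightharpoonup w$ in $V$, with certificates $(\theta_j,y_j)$. Along a subsequence, $\theta_j\to\theta$, and $y_j\to y$ weakly in $V$ and strongly in $H$. Then $(\theta,y)$ is a certificate for $w$. We use this repeatedly to obtain certificates with additional properties.

Call a triple $(n,a,e)$ of unit vectors *admissible* for a matrix $J$ if $a\perp n$, $e\perp n$, and $Ja\in\mathbb Rn$.

**Lemma 3.3.** *Let $w\in\mathcal B$. For $i=1,\dots,q$, let $O_i\subset\Omega\setminus D$ be an open set on which $\nabla w$ equals a constant $J_i$, and let $(n_i,a_i,e_i)$ be admissible for $J_i$. The sets may overlap. Then $w$ has a certificate with*

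$$
e_i\cdot\partial_{a_i}y=0\quad\text{a.e. in }O_i,\qquad i=1,\dots,q .
$$

*Proof.* Fix open sets $O_i'\Subset O_i$ and cutoffs $\chi_i\in C_c^\infty(O_i)$ equal to one on $O_i'$. For $s\ge1$ define

$$
W_i^s=e_i\,\partial_{n_i}\Psi-n_i\,\partial_{e_i}\Psi\in\mathcal V,\qquad\Psi(z)=-s^{-2}\chi_i(z)\cos(s\,n_i\cdot z). \tag{8}
$$

The gradients of $W_i^s$ are bounded uniformly in $s$, and $W_i^s\rightharpoonup0$ as $s\to\infty$. On $O_i'$ we have $W_i^s=s^{-1}e_i\sin(s\,n_i\cdot z)$.

Put $\alpha_i=\alpha^{q+1-i}$ and

$$
w^j=w+\sum_{i\le j}\alpha_iW_i^{s_i}.
$$

For small $\alpha\in(0,\frac12)$, these fields lie in $\mathcal B$ for all frequencies $s_i\ge1$. We show by downward induction on $j$ that, for all $s_1,\dots,s_j$, the field $w^j$ has a certificate with

$$
\|e_i\cdot\partial_{a_i}y\|_{L^2(O_i')}\le C\alpha\qquad\text{for all }i>j. \tag{9}
$$

Here $C$ does not depend on $\alpha$ or on the frequencies. For $j=q$, any certificate will do.

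Assume the claim for $j$. Fix $s_1,\dots,s_{j-1}$ and let $s=s_j\to\infty$. Along a subsequence, the certificates $(\theta_s,y_s)$ converge to a certificate $(\theta,y)$ for $w^{j-1}$. The bounds (9) for $i>j$ persist by lower semicontinuity.

To obtain the bound for $i=j$, drop the index $j$ from $J,n,a,e$ and write $Ja=\sigma n$. Since $\sum_{i<j}\alpha_i\le2\alpha\alpha_j$, relation (5) for $w^j$ gives

$$
\big|\alpha_j\cos(s\,n\cdot z)\,e\cdot\partial_ay_s+Jn\cdot\partial_ay_s-\sigma\,n\cdot\partial_ny_s\big|\le C'\alpha\alpha_j|\nabla y_s|\quad\text{on }O_j' .
$$

Because $\operatorname{div}y_s=0$, we have $n\cdot\partial_ny_s=-\sum_\tau\tau\cdot\partial_\tau y_s$, where $\tau$ runs through an orthonormal basis of $n^\perp$. All derivatives on the left are therefore taken in directions orthogonal to $n$.

Multiply the expression inside the absolute value by $\varphi\cos(s\,n\cdot z)$ with $\varphi\in C_c^\infty(O_j')$, and integrate by parts. No derivative falls on a cosine. Since $y_s\to y$ in $L^2$, $\cos\rightharpoonup0$ and $\cos^2\rightharpoonup\frac12$, we get

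$$
\frac{\alpha_j}{2}\Big|\int\partial_a\varphi\;e\cdot y\Big|\le C'\alpha\alpha_j\|\varphi\|_{L^2}.
$$

This is (9) for $i=j$, with $C=2C'$.

At $j=0$ we have certificates for $w$ itself. Let $\alpha\to0$, and then let each $O_i'$ exhaust $O_i$. ∎

We call a matrix $J$ *regular* if $J$ and $\operatorname{sym}J$ are both invertible. Almost every traceless matrix is regular.

**Lemma 3.4.** *Let $G\Subset\Omega\setminus D$ be open and connected. Arbitrarily close to $w_0$ there is $w\in\mathcal B$ with a certificate such that*

$$
\operatorname{sym}\nabla y=c\,\operatorname{sym}\nabla w\quad\text{a.e. in }G
$$

*for some constant $c$.*

*Proof.* If $J_0$ is traceless, cutting off a stream function or vector potential of $z\mapsto J_0z$ gives a field in $\mathcal V$ with gradient $J_0$ on any prescribed compact subset of $\Omega$. So a small perturbation can add any small traceless constant to the gradient on such a set.

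*The case $d=3$.* Choose $w\in\mathcal V$ close to $w_0$ with $\nabla w=\nabla w_0+J_0$ on $G$. For almost every $J_0$, the following two properties hold.

- The matrix $\nabla w$ is regular on an open subset $G_{\rm reg}$ of full measure in $G$. This follows from Fubini's theorem.
- The matrix $\nabla w$ has rank at least two everywhere in $G$. Indeed, the excluded $J_0$ have the form $ab^{\mathsf T}-\nabla w_0(z)$ with $|a|=1$ and $b\perp a$. They form a smooth image of a manifold of dimension $7$ in a space of dimension $8$.

Consider the cubes of a grid of width $h$ that lie in $G_{\rm reg}$. On each of them, the difference between $w$ and its affine Taylor polynomial at the center is divergence-free. By Poincaré's homotopy formula it equals $\operatorname{curl}\phi$, with $|\nabla^j\phi|\le Ch^{3-j}$ for $j\le2$.

Subtract $\operatorname{curl}(\chi\phi)$ from $w$, where $\chi$ is a cutoff in the cube that equals one on the concentric cube of width $(1-h^{1/4})h$. The resulting field $w_h$ satisfies $\|\nabla w_h-\nabla w\|_\infty\le Ch^{1/2}$. On each inner cube, its gradient is a constant regular matrix $J$. The part of $G$ outside the inner cubes has measure tending to zero.

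Since $\operatorname{sym}J$ is invertible and traceless, the cone $\{a:a\cdot Ja=0\}$ contains four unit vectors of which any three are independent. For each such $a$, let $n=Ja/|Ja|$ and let $e$ run through an orthonormal basis of $n^\perp$. These triples are admissible.

Lemma 3.3 now gives a certificate for $w_h$ with $(\nabla y_h)a\in\mathbb RJa$ for all four vectors, on all inner cubes. A $3\times3$ matrix with four such eigenvectors is a multiple of the identity. Applied to $J^{-1}\nabla y_h$, this shows that $\nabla y_h$ is pointwise a multiple of $\nabla w_h$ on the inner cubes.

Regard $\nabla w_h$ and $\nabla y_h$ as vectors in $\mathbb R^9$. The $2\times2$ minors of this pair tend to zero in $L^1(G)$. They also converge weakly to the minors of $(\nabla w,\nabla y)$, where $(\theta,y)$ is a limit certificate for $w$. Hence $\nabla y=c\nabla w$ with $c\in L^2_{\rm loc}(G)$.

Taking the curl of each row gives $\nabla c\times\nabla w_i=0$ in the sense of distributions, for the three components $w_i$ of $w$. Near every point, two of the $\nabla w_i$ are independent. So $\nabla c=0$, and $c$ is constant.

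*The case $d=2$.* The Powell–Sabin interpolant [17] of a smooth function is $C^1$ and piecewise quadratic on a refinement of a given triangulation. It is determined on each original triangle by the values and gradients at the vertices, and it reproduces quadratics. On uniform meshes, its second derivatives therefore converge uniformly.

Applied to a stream function of $w_0$, it gives continuous, piecewise affine, divergence-free fields with compact support that converge to $w_0$ in $V$. Take the mesh so fine that the closed triangles meeting $G$ lie in $\Omega\setminus D$. After adding a small generic constant to the gradient on these triangles, we have $w\in\mathcal B$ with

$$
\tau\cdot\partial_\tau w\ne0\quad\text{along each of their edges, with }\tau\text{ the unit tangent.} \tag{10}
$$

Let $T$ be the interior of one of these triangles. There $\operatorname{sym}\nabla w$ is nonzero and traceless. So in suitable orthonormal coordinates, which depend on $T$,

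$$
\nabla w=\begin{bmatrix}0&\beta_1\\ \beta_2&0\end{bmatrix},\qquad\beta_1+\beta_2\ne0 .
$$

For any certificate of $w$, relation (5) reads $\beta_2\partial_2y_2=\beta_1\partial_1y_1$. With $\operatorname{div}y=0$, this gives $\partial_1y_1=\partial_2y_2=0$. As $T$ is convex,

$$
y=\big(g(z_2),f(z_1)\big)\quad\text{on }T. \tag{11}
$$

We next force $f$ and $g$ to be affine. Let $I\times\{z_2^0\}\subset T$ be a closed horizontal segment. Add to $w$ the field

$$
(\partial_2,-\partial_1)\Big[\chi(z_1)\,\eta^2\,\psi\Big(\frac{z_2-z_2^0}{\eta}\Big)\Big].
$$

Here $\chi$ equals one on $I$ and is supported close to $I$. The function $\psi\in C_c^\infty(\mathbb R)$ satisfies $\psi(s)=-(\beta_1+\beta_2)s^2/2$ for $|s|\le1$.

The added field has norm $O(\sqrt\eta)$ in $V$. It makes the gradient a constant skew matrix on the strip $I\times(z_2^0-\eta,z_2^0+\eta)$. For a skew matrix, $(a^\perp,a,a)$ is admissible for every unit vector $a$.

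Lemma 3.3, with three pairwise nonparallel choices of $a$, gives a certificate with $\operatorname{sym}\nabla y=0$ on the strip. There $y$ is an infinitesimal rigid motion, so its trace on the segment is affine. Traces converge weakly as $\eta\to0$. We obtain a certificate for $w$ whose trace on the segment is affine.

The same construction works for vertical segments. It also works simultaneously for finitely many disjoint segments in all the triangles, and by a further limit for countably many.

In each $T$, choose a countable disjoint family of horizontal and vertical segments with the following covering property. The relative interiors of the horizontal segments project onto the whole $z_1$-range of $T$, and those of the vertical segments project onto the whole $z_2$-range.

To construct such a family, exhaust both ranges by compact intervals and treat these in turn. Over each point of such an interval there is a small square in $T$ that misses the finitely many segments already chosen. Finitely many of these squares cover the interval in projection, and we place the new segments in them on distinct lines.

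For the resulting certificate, $f$ and $g$ in (11) are locally affine, hence affine. Therefore $\operatorname{sym}\nabla y=c_T\operatorname{sym}\nabla w$ on $T$, with a constant $c_T$. On an edge shared by $T$ and $T'$, the traces of $y$ agree, and so do those of $w$. Thus

$$
c_T\,\tau\cdot\partial_\tau w=\tau\cdot\partial_\tau y=c_{T'}\,\tau\cdot\partial_\tau w .
$$

By (10), $c_T=c_{T'}$. Since $G$ stays connected when the vertices are removed, all these constants coincide. ∎

*Proof of Theorem 3.2.* Exhaust the connected set $\Omega\setminus D$ by connected open sets $G_j\Subset\Omega\setminus D$. Lemma 3.4 gives fields converging to $w_0$, with certificates and constants $c_j$. The $c_j$ are bounded by (7) and Assumption 3.1(1). In the limit we obtain a certificate $(\theta,y)$ for $w_0$ and a constant $c$ with

$$
\operatorname{sym}\nabla(y-cw_0)=0\qu\text{on }\Omega\setminus D .
$$

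Extended by zero, $y-cw_0$ is an infinitesimal rigid motion on the connected set $\mathbb R^d\setminus D$, and so it vanishes there. Hence $y-c(w_0+\zeta_\theta)$ vanishes outside $D$ and is compatible with $w_0+\zeta_\theta$. By Assumption 3.1(3), it is zero. Then $\langle r_\theta,y\rangle=0$, contrary to (7). ∎

Assumption 3.1(3) can be verified on small balls by a multiplier argument of the kind used for operators of principal type [14].

**Lemma 3.5.** *For every $C_0$ there is $\varrho_0>0$ with the following property. Let $w\in\mathcal V$ and $J=\nabla w$. Suppose that $J$ is regular on a closed ball $D_0\subset\Omega$ of radius $\varrho\le\varrho_0$, and that $J$, $\nabla J$, $J^{-1}$ and $(\operatorname{sym}J)^{-1}$ are bounded there by $C_0$. If $y\in V$ is compatible with $w$ and vanishes outside $D_0$, then $y=0$.*

*Proof.* By (5), the field $J^{\mathsf T}y$ is curl-free on $\mathbb R^d$. Hence $J^{\mathsf T}y=\nabla h$ with $h\in H^2_0(D_0)$, and $\operatorname{div}(J^{-\mathsf T}\nabla h)=0$.

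The matrix $S=\operatorname{sym}J^{-1}=J^{-1}(\operatorname{sym}J)J^{-\mathsf T}$ is invertible. The skew part of $J^{-\mathsf T}$ contributes no second derivatives to the equation. So, with constants depending only on $C_0$,

$$
|\operatorname{div}(S\nabla h)|\le C|\nabla h|\quad\text{a.e.},\qquad\int S\nabla h\cdot\nabla h=0 .
$$

Let $z_0$ be the center of the ball, $S_0=S(z_0)$, and $X(z)=S_0^{-1}(z-z_0)$. Integration by parts gives

$$
\int\operatorname{div}(S\nabla h)\,X\cdot\nabla h=-\int S\nabla h\cdot S_0^{-1}\nabla h+\frac{\operatorname{tr}S_0^{-1}}2\int S\nabla h\cdot\nabla h+\frac12\int(\partial_XS)\nabla h\cdot\nabla h .
$$

Since $X$ and $S-S_0$ are $O(\varrho)$, it follows that $\int|\nabla h|^2\le C\varrho\int|\nabla h|^2$. For small $\varrho$, this forces $h=0$. ∎

We are now ready to prove the main theorem.

*Proof of Theorem 2.4.* For the first part, let $w$ be an eigenvector as in Definition 2.2. Its real and imaginary parts $w_1,w_2$ lie in $\ker B^*$, so

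$$
\operatorname{Re}\lambda\,|w|^2=\langle A_0w_1,w_1\rangle+\langle A_0w_2,w_2\rangle\le\lambda_B|w|^2 .
$$

For the second part, we proceed in three steps.

*Step 1: choice of $w_0$ and $D$.* There are distinct points $z^1,\dots,z^\ell\in\Omega$ such that $\operatorname{curl}Bu$ vanishes near all of them only for $u=0$. Indeed, as long as some $u\neq0$ remains, we add a point from the support of $\operatorname{curl}Bu$. This lowers the dimension of the space of such $u$.

The space $\mathcal V\cap\ker B^*$ is dense in $V\cap\ker B^*$. Moreover, its elements realize all traceless gradients at the points $z^j$. To see this, note that fields in $\mathcal V$ with prescribed gradients at these points can be arbitrarily small in $H$. A small correction from a fixed finite-dimensional subspace of $\mathcal V$ puts them in $\ker B^*$. So the realized gradients form a dense subspace of a finite-dimensional space.

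We can therefore choose $w_0\in\mathcal V$ with

$$
B^*w_0=0,\qquad\langle A_0w_0,w_0\rangle>\lambda_0|w_0|^2,\qquad\nabla w_0(z^j)\text{ regular for all }j .
$$

Let $D$ consist of small disjoint closed balls around the $z^j$. We take them so small that Assumption 3.1(1) holds and that Lemma 3.5 applies on each ball to all fields sufficiently close to $w_0$ in $C^2$.

If $Bu$ is orthogonal to all fields in $\mathcal V$ supported in $D$, its curl vanishes near the $z^j$, and so $u=0$. Hence there is a space $Z$ of such fields for which $B^*\colon Z\to\mathbb R^m$ is bijective. For $m=0$ we simply have $D=\emptyset$ and $Z=\{0\}$.

*Step 2: approximate eigenvectors.* Put $\kappa=|\gamma-\lambda_0|+1$. Since $V$ embeds compactly in $H$, there is a finite-rank orthogonal projection $\Pi$ in $H$ with $\kappa|x-\Pi x|^2\le\frac\nu2\|x\|^2$ on $V$. Then

$$
\big\langle(\lambda+\kappa\Pi-A(v)^*)x,x\big\rangle\ge\tfrac\nu2\|x\|^2\qquad\text{for all }x,v\in V,\ \lambda\ge\lambda_0. \tag{12}
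$$

Let

$$
\Theta=\{(\zeta,g)\in Z\times\operatorname{ran}\Pi:\ \|\zeta\|\le\delta,\ |g|\le\delta\}.
$$

For $\theta=(\zeta,g)$, put $\zeta_\theta=\zeta$, $w_\theta=w_0+\zeta$, and

$$
\lambda_\theta=\frac{\langle A_0w_\theta,w_\theta\rangle+\kappa\langle g,w_\theta\rangle}{|w_\theta|^2},\qquad r_\theta=\lambda_\theta w_\theta-A_0^*w_\theta-\kappa g .
$$

Then $\langle r_\theta,w_\theta\rangle=0$. Fix $\delta>0$ so small that $w_\theta\ne0$ and $\lambda_\theta>\lambda_0$ on $\Theta$, and that Lemma 3.5 applies to every $w_\theta$ on each ball. Assumption 3.1 then holds.

For $\varepsilon>0$, take $w$ and $v_\theta$ from Theorem 3.2 and set $\mathcal T_\theta=\lambda_\theta+\kappa\Pi-A(v_\theta)^*$. A direct computation gives

$$
\mathcal T_\theta(w+\zeta)-\kappa(\Pi w_\theta+g)=(\lambda_\theta+\kappa\Pi-A_0^*)(w-w_0)+r_\theta-N(v_\theta)(w+\zeta).
$$

The right side is $O(\varepsilon)$ in $V'$. By (12) and the Lax–Milgram theorem, $\|\mathcal T_\theta^{-1}\|_{V'\to V}\le2/\nu$, however large $v_\theta$ is. Hence

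$$
\tilde w_\theta:=\kappa\mathcal T_\theta^{-1}(\Pi w_\theta+g)=w_\theta+e_\theta,\qquad\|e_\theta\|\le C\varepsilon, \tag{13}
$$

where $e_\theta$ is continuous in $\theta$ and $C$ does not depend on $\varepsilon$.

*Step 3: removal of the error.* For small $\varepsilon$, all $\tilde w_\theta$ are nonzero and the continuous map

$$
\theta\mapsto\big(-(B^*|_Z)^{-1}B^*e_\theta,\ \Pi e_\theta\big)
$$

sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point. At this point,

$$
B^*\tilde w_\theta=0\qquad\text{and}\qquad\Pi\tilde w_\theta=\Pi w_\theta+g .
$$

The second identity turns (13) into $A(v_\theta)^*\tilde w_\theta=\lambda_\theta\tilde w_\theta$. ∎

**Remark 3.6.** The uncontrollable eigenvalues survive discretization. Let $V_h\subset V$ be finite-dimensional spaces whose $V$-orthogonal projections converge strongly to the identity. In (13), replace $v_\theta$ by its projection and $\tilde w_\theta$ by the Galerkin solution. By (12), Céa's lemma and the compactness of $\Theta$, the change in $e_\theta$ tends to zero uniformly. Step 3 then applies unchanged. So Theorem 2.4(2) holds for the Galerkin matrices, with a state in $V_h$, for all sufficiently small $h$.

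## 4 Stabilization by Riccati Based Feedback and Its Updates

We turn to the case $\lambda_B<0$. For a state-dependent gain, stability of the frozen closed loop is not covered by Corollary 2.6, so the SDRE feedback needs its own argument.

**Assumption 4.1.** The operator $A_0$ is the linearized Navier–Stokes operator of Section 1. The actuators $b_1,\dots,b_m\in\mathcal V$ are orthonormal in $H$, and $0<\omega<-\lambda_B$. The weights in (2) are

$$
R=I,\qquad Q=k^2BB^*+Q_0,
$$

where $k>0$ and $Q_0\succcurlyeq0$ is a fixed bounded operator on $H$.

The scheme of [6] solves (2) at some state $v$ and then uses gains $B^*P(I+E)^{-1}$. The update $E$ comes from a Sylvester equation, and $P$ is recomputed when $\|E\|$ exceeds a threshold. The next theorem covers gains of this form.

**Theorem 4.2.** *Under Assumption 4.1, there is $k_0$ with the following properties.*

1. *For all $v\in V$ and $k\ge k_0$, equation (2) has a unique nonnegative solution $P_k(v)$. It is stabilizing, and $\|P_k(v)\|\le2k$.*
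2. *If $k\ge k_0(1+|v|^2)$ and $\|E\|\le(k_0k)^{-1/2}$, then $F=B^*P_k(v)(I+E)^{-1}$ satisfies*

$$
\langle A_0x,x\rangle-Fx\cdot B^*x\le-\omega|x|^2\qquad\text{for all }x\in V. \tag{14}
$$

**Corollary 4.3.** *Let Assumption 4.1 hold.*

1. *Consider the SDRE feedback $u=-B^*P_k(\xi)\xi$ with $k=k_0(1+|\xi|^2)$. For every $x_0\in H$ the closed loop has a solution, and every solution satisfies (4).*
2. *Let $|x_0|<\rho$ and fix a constant $k\ge k_0(1+\rho^2)$. Suppose that a solution is driven by*
$$
u(t)=-B^*P_k\big(\xi(\tau(t))\big)\,(I+E(t))^{-1}\xi(t),
$$
*where $0\le\tau(t)\le t$, $\xi(\tau(t))\in V$ and $\|E(t)\|\le(k_0k)^{-1/2}$ for almost all $t$. Then it satisfies (4).*

We use the following standard facts [9, Sect. 6.2]. Suppose that $B$ and $Q$ are bounded, $(A,B)$ is exponentially stabilizable, and $(Q^{1/2},A)$ is exponentially detectable. Then the Riccati equation has a unique nonnegative solution $P$, which is stabilizing. It maps $D(A)$ into $D(A^*)$, and $\langle Px_0,x_0\rangle$ is the minimum of $\int_0^\infty\langle Qx,x\rangle+|u|^2$.

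The approximation $B^*P\approx kB^*$ below is a classical cheap control effect [15]. The point here is that its error depends on the state only through $|v|$.

*Proof of Theorem 4.2.* Fix $\omega_1\in(\omega,-\lambda_B)$. By Lemma 2.3, for large $k_0$ and all $k\ge k_0$,

$$
\langle A_0x,x\rangle-\tfrac k2|B^*x|^2\le-\omega_1|x|^2. \tag{15}
$$

Write $A=A(v)$. Then $A-kBB^*$ is exponentially stable, which gives stabilizability and detectability. Along $\dot x=(A-kBB^*)x$ we have

$$
2\omega_1\int_0^\infty|x|^2+k\int_0^\infty|B^*x|^2\le|x(0)|^2 .
$$

If $\|Q_0\|\le4k_0\omega_1$, the cost of this trajectory is at most $2k|x(0)|^2$. This proves the first part.

For the second part, note that $|N(v)b_i|\le|v|\,\|\nabla b_i\|_\infty$. Hence $b_i\in D(A)\cap D(A^*)$, and

$$
\|AB\|,\ \|A^*B\|\le\Gamma:=C_1(1+|v|^2)^{1/2}\le C_1\sqrt{k/k_0},
$$

with $C_1\ge1$ independent of $v$ and $k$. Enlarging $k_0$, we may assume $k\ge10\Gamma$ and $k\ge\|Q_0\|$.

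Let $\eta$ be a unit eigenvector of the matrix $B^*PB$, with eigenvalue $p\ge0$, and put $b=B\eta$. Then $Pb=pb+y$ with $y\in D(A^*)\subset V$ and $B^*y=0$. Equation (2) applied to $b$ reads

$$
A^*Pb+PAb+k^2b+Q_0b=p^2b+py. \tag{16}
$$

Testing (16) with $b$ gives $|p^2-k^2|\le4k\Gamma+\|Q_0\|$. Therefore $|p-k|\le5\Gamma$ and $p\ge k/2$.

Next we test (16) with $y$. Since $\langle A^*y,y\rangle\le\lambda_B|y|^2\le0$, we obtain

$$
p|y|^2\le\big(p\Gamma+2k\Gamma+\|Q_0\|\big)|y|,
$$

so that $|y|\le7\Gamma$. Thus $|Pb-kb|\le12\Gamma$ for each vector of an orthonormal eigenbasis, and

$$
\|B^*P-kB^*\|\le12\sqrt m\,\Gamma .
$$

For $k_0\ge2$ we have $\|(I+E)^{-1}-I\|\le2\|E\|$. Consequently,

$$
\|F-kB^*\|\le12\sqrt m\,\Gamma+4k\|E\|\le C_2\sqrt{k/k_0},\qquad C_2=12\sqrt m\,C_1+4 .
$$

Young's inequality now yields

$$
-Fx\cdot B^*x\le-\frac k2|B^*x|^2+\frac{C_2^2}{2k_0}|x|^2 .
$$

With (15), this gives (14) as soon as $C_2^2\le2k_0(\omega_1-\omega)$. ∎

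*Proof of Corollary 4.3.* In the first part, (14) applies for almost every $t$, so (3) implies (4).

For existence, we first note that $P_k(v)$ is norm continuous in $(k,v)$ when $V$ carries the $L^4$ topology. To see this, write the control of the frozen problem as $-kB^*x+\tilde u$. By (15) and Assumption 2.1(1), the operator $kBB^*-A(v)$ is uniformly coercive on $V$. It also depends continuously on $(k,v)$ as a map into $V'$.

The cost is therefore a bounded quadratic form in $(x_0,\tilde u)\in H\times L^2(0,\infty;\mathbb R^m)$ that depends continuously on $(k,v)$ in norm. Its minimizers satisfy $\|\tilde u\|_{L^2}^2\le4k|x_0|^2$. So the minimum is continuous, uniformly for $|x_0|\le1$.

The usual Galerkin construction [22] now applies. By (14), the approximations satisfy $|\xi_h|\le|x_0|$, so their controls are bounded. On every finite interval, a subsequence converges in $L^2(0,T;L^4)$ by the Aubin–Lions lemma. The controls then converge by continuity and dominated convergence.

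For the second part, the right side of (3) with $s=0$ is continuous and starts below $\rho^2$. As long as it stays below $\rho^2$, all past states have norm less than $\rho$. Then (14) applies and the right side cannot increase. Thus (14) applies for almost all times, which gives (4). ∎

**Remark 4.4.** The same proof, with the same $k_0$, applies to the matrix SDRE on any Galerkin space that contains the $b_i$. In particular, the admissible update threshold does not depend on the discretization. By Corollary 2.5, no gains $F(v)$ can give a common frozen decay rate greater than $-\lambda_B$.

**Remark 4.5.** If unbounded weights are admitted, the constant choice $Q=k^2BB^*-k(A_0+A_0^*)$ is positive by (15), and $P=kI$ solves (2) at every state. This is the familiar inverse optimality of collocated feedback; cf. [16]. Theorem 4.2 instead uses bounded weights that do not contain $A_0$.

## 5 An Example

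Fix a divergence-free field $\bar v\in C^2(\overline\Omega)^d$ with $\operatorname{sym}\nabla\bar v\not\equiv0$. For each $\nu$, it is a steady state for a suitable body force. We claim that there are $c,C>0$ such that the following holds for all small $\nu$.

- With $m\le c\,\nu^{-d/2}$ actuators satisfying Assumption 2.1, however they are chosen, the SDRE has no stabilizing solution at some smooth state.
- With $m\le C\nu^{-d/2}$ suitable actuators in $\mathcal V$, the SDRE feedback of Corollary 4.3 is globally exponentially stabilizing.

For the first claim, choose a point $z_0$ and a unit vector $e$ with $e\cdot\nabla\bar v(z_0)e<0$. This is possible because $\nabla\bar v$ is traceless. Take a wave $W$ as in (8), with this $e$, a large frequency, and support in the unit ball. For some $\sigma>0$ it satisfies

$$
-\int W\cdot\nabla\bar v(z_0)W\ge2\sigma|W|^2 .
$$

Let $w$ be a copy of $W$ rescaled to a ball of radius $\varrho$ inside a small fixed neighborhood of $z_0$. Then

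$$
\langle A_0w,w\rangle\ge(\sigma-C'\nu\varrho^{-2})|w|^2 .
$$

This is positive when $\varrho$ is a large multiple of $\sqrt\nu$. More than $c\,\nu^{-d/2}$ such copies have disjoint supports, and the form is positive definite on their span. That span contains a nonzero element of $\ker B^*$. Hence $\lambda_B>0$, and Corollary 2.5 applies.

For the second claim, take the first $m$ Stokes eigenfunctions as actuators. Comparison with the Dirichlet Laplacian gives

$$
\lambda_B\le-c'\nu m^{2/d}+\|\nabla\bar v\|_\infty ,
$$

which is negative for some $m\le C\nu^{-d/2}$. By Lemma 2.3, negativity persists under small perturbations of the actuators in $H$. So they can be taken in $\mathcal V$ and then orthonormalized.

The first claim makes no use of the spectrum of $A_0$. It applies even if $\bar v$ is linearly stable.

## 6 Conclusion

For the Oseen extended linearization with distributed actuators as in Assumption 2.1, the best common decay rate of the frozen closed loops, taken as a supremum, equals the rate $-\lambda_B$ given by the energy method. For a constant gain, a common spectral gap at all states thus implies global decay, with no slow variation condition. For $\lambda_B>0$, the standing hypothesis of the SDRE method fails at some smooth state, for the PDE and for all sufficiently fine conforming Galerkin models. For $\lambda_B<0$ and actuators in $\mathcal V$, suitably weighted Riccati feedback and its small updates stabilize arbitrarily large states.

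Several questions remain. We do not decide pointwise stabilizability when $\lambda_B=0$. The proof gives no bound on the size of the states at which stabilizability fails, and a given trajectory need not meet them. The results therefore do not exclude successful control with few actuators on a restricted set of states. Finally, boundary actuators and other factorizations of the convection term are not covered.
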